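# Distributed Bayesian estimation with a guessed number of sensors: exact worst-case bounds for arbitrary priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensors that observe a common parameter in Gaussian noise and average their data by consensus must know their number $S$ in order to weight the prior correctly. Varagnolo, Pillonetto and Schenato proved that, for Gaussian priors, every guess $S_g\in[1,2S-1]$ gives an estimate at least as good as the local one. We determine what remains of this guarantee for arbitrary priors. We compare the mean square errors of the distributed and local estimates of the noiseless output, and take the supremum of their ratio over all priors and dimensions. This supremum is finite if and only if $1<S_g\le S$, so overcounting by one sensor can cost an unbounded factor. For every integer guess between $2$ and $S$ we compute it exactly. It equals $1+\frac{S_g(S-S_g)}{S(S_g-1)}$ up to an explicit threshold near $S/2+\sqrt S$, and $1+\frac12\sqrt{S/S_g-1}$ beyond it. The result is a sharp, dimension-free comparison between a tempered posterior mean and the minimum mean square error. It also gives bounds relative to centralized estimation, and bounds for nonparametric regression at the sampled locations.

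*Key words:* distributed estimation, consensus, unknown network size, tempered posteriors, mismatched estimation, Gaussian channel

## 1 Introduction

Average consensus returns the mean of the sensors' log-likelihoods, whereas Bayes' rule needs their sum. A network that does not know its size must therefore multiply the mean by a guess. For Gaussian priors this only changes a regularization parameter, and a rough guess is enough. Many priors of practical use, such as sparse, discrete or multimodal ones, are far from Gaussian. We ask which guesses can then be trusted, and how much a wrong guess can cost.

### 1.1 Literature review

The question comes from [1, Theorem 1]; see also [2]. For linear measurements and Gaussian priors, that theorem shows that the distributed error covariance is dominated by the local one whenever $S_g\in[1,2S-1]$, whatever the covariances and the measurement matrix. The sequel [3] retains the Gaussian prior. The effect of overusing a shared prior in data fusion is analyzed in [4], and frequentist guarantees for distributed belief updates are given in [5].

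A wrong guess raises the likelihood to the power $S_g/S$. The resulting estimators are known as fractional posterior means or exponentially weighted aggregates. The usefulness of powers below one is well established [6,7]. The risk bounds closest to ours concern Gaussian noise. Leung and Barron [8] and Dalalyan and Tsybakov [9] obtained oracle inequalities for powers up to $1/2$. Mourtada, Vaškevičius and Zhivotovskiy [10] obtained a localized version at the power $1/4$. These inequalities hold for each value of the parameter and bound the risk by an entropic complexity. They do not compare it with the optimal Bayes risk, and they do not cover powers between $1/2$ and $1$.

In information theory, mismatched estimation has been studied for a wrong prior [11,12]. It has also been studied for a wrong signal-to-noise ratio in particular high-dimensional models [13,14]. We are not aware of an earlier determination of the worst case over all priors for a wrong noise level.

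### 1.2 Contribution

Keeping the noise Gaussian, we show that the interval $[1,2S-1]$ must be replaced by $(1,S]$, and domination of the local estimator by domination up to a factor. We find the smallest such factor for $1<S_g\le S$ whenever $S_g+S_g^2/S\ge2$, which includes all integer guesses from $2$ to $S$. For the remaining guesses, which lie strictly between $1$ and $2$, we determine it only within a factor of two.

The upper bounds use the joint convexity of a free energy in two parameters, together with Gaussian integration by parts as in [8–10] and the identity of [15]. The main new step is a lower bound on this free energy in terms of the minimum mean square error (Lemma 7). Its proof uses the martingale computation of entropy from [16]. The matching examples are finitely supported priors, one of which contains Derrida's random energy model [17].

Section 2 defines the estimators and Section 3 characterizes them. Section 4 treats nonparametric regression and Section 5 concludes. The proofs are in the Appendix.

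## 2 Distributed estimation with an arbitrary prior

Each of $S>1$ sensors observes

$$y_i=b+\nu_i,\qquad i=1,\dots,S. \tag{1}$$

Here $b\in\mathbb R^M$ has an arbitrary known prior $\pi$, and the $\nu_i\sim\mathcal N(0,I)$ are independent of each other and of $b$.

The model $y_i=Cb+\nu_i$ of [1], with noise covariance $\sigma^2I$, reduces to (1) by taking $Cb/\sigma$ as the parameter. Errors are then measured on the noiseless output $Cb$. The same reduction applies to a nonlinear measurement map.

### 2.1 Local and centralized Bayesian estimation

The local estimator is $b_\ell:=\mathbb E[b\mid y_1]$. The centralized estimator is $b_c:=\mathbb E[b\mid\bar y]$, where

$$\bar y:=\frac1S\sum_{i=1}^Sy_i=b+\frac{\xi}{\sqrt S},\qquad \xi\sim\mathcal N(0,I). \tag{2}$$

The last expression makes sense for real $S$, which we allow. For $t>0$ let

$$m(t):=\mathbb E\big\|b-\mathbb E[b\mid b+\xi/\sqrt t\,]\big\|^2$$

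be the minimum mean square error attainable with $t$ sensors. It is finite and nonincreasing. The local and centralized errors are $m(1)$ and $m(S)$.

### 2.2 Distributed Bayesian estimation

The sensors compute $\bar y$ by consensus and apply Bayes' rule with a guess $S_g>0$ in place of $S$:

$$b_d:=\frac{\int z\,e^{-S_g\|\bar y-z\|^2/2}\,\pi(dz)}{\int e^{-S_g\|\bar y-z\|^2/2}\,\pi(dz)}. \tag{3}$$

For a Gaussian prior this is the estimator (10) of [1]. Define

$$\Lambda_d:=\mathbb E[(b_d-b)(b_d-b)^T],\qquad \Lambda_\ell:=\mathbb E[(b_\ell-b)(b_\ell-b)^T].$$

Our object of study is

$$\rho(S_g,S):=\sup_{M,\pi}\frac{\operatorname{tr}\Lambda_d}{\operatorname{tr}\Lambda_\ell}, \tag{4}$$

where $\pi$ ranges over all priors other than point masses. By [1], the supremum restricted to Gaussian priors is at most $1$ when $S_g\in[1,2S-1]$.

## 3 Characterization of the distributed estimator

### 3.1 Distributed versus local estimation

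We first identify the guarantees that cannot be extended.

**Theorem 1** *Let $S>1$ and $S_g>0$.*

*(a) If $S_g\le1$ or $S_g>S$, then $\rho(S_g,S)=+\infty$. For $S_g>S$ the ratio is already unbounded over two-point priors on $\mathbb R$.*

*(b) There is a constant $\kappa$ with $\Lambda_d\le\kappa\Lambda_\ell$ for all dimensions and priors if and only if $S_g=S$.*

Part (b) is the reason for using the trace in (4). To state the main result, let

$$S^*:=\frac{S+2\sqrt S+\sqrt{(S+2\sqrt S)^2-8S}}{4}.$$

This threshold lies in $(\max\{\sqrt S,S/2\},S)$ and equals $S/2+\sqrt S+O(1)$. Define

$$F(S_g,S):=\begin{cases}1+\dfrac{S_g(S-S_g)}{S(S_g-1)}, & 1<S_g\le S^*,\\[3mm] 1+\dfrac12\sqrt{\dfrac S{S_g}-1}, & S^*\le S_g\le S.\end{cases} \tag{5}$$

The two expressions agree at $S^*$.

**Theorem 2** *Let $1<S_g\le S$. If $S_g+S_g^2/S\ge2$, and in particular if $S_g\ge2$, then*

$$\rho(S_g,S)=F(S_g,S).$$

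*Otherwise,*

$$F(S_g,S)\le\rho(S_g,S)\le\frac{2S_g(1-S^{-1/2})}{S_g-1}\le2F(S_g,S).$$

Thus every guess in $[2,S]$ loses less than a factor $3$, for every prior in every dimension. For large networks with $S_g/S\to\theta\in(0,1]$, the factor tends to $2-\theta$ if $\theta\le1/2$, and to $1+\frac12\sqrt{1/\theta-1}$ if $\theta\ge1/2$.

The two regimes have a common cause. Suppose that part of the prior is a cloud of many orthogonal points of squared norm $N$, too numerous to be resolved. Undercounting multiplies the posterior weight of the cloud by $\exp(-S_g(1-S_g/S)N/2)$, which lets other parts of the prior take over. Below $S^*$ the most harmful competitor is a single distant atom. Above $S^*$ it is a large codebook, a few of whose words fit the noise.

No other use of the average $\bar y$ can restore the factor $1$.

**Proposition 3** *Let $1\le S_{\min}<S_{\max}$, $\lambda:=1/S_{\min}-1/S_{\max}$ and $\eta>0$. There is a prior such that every estimator $\delta(\bar y)$ that does not depend on $S$ satisfies*

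$$\max_{S\in\{S_{\min},S_{\max}\}}\mathbb E\|\delta(\bar y)-b\|^2\ge(1+\lambda-\eta)\operatorname{tr}\Lambda_\ell .$$

The average of the local estimates is never worse than $b_\ell$, by Jensen's inequality. For Gaussian priors it coincides with (3) at $S_g=1$, but in general it is not a function of $\bar y$.

Theorems 1 and 2 also settle the choice of the guess.

**Corollary 4** *If $S$ is only known to lie in $[S_{\min},S_{\max}]$, with $S_{\min}\ge2$, then $S_g=S_{\min}$ is the unique minimizer of $\sup_S\rho(S_g,S)$. The minimum is $F(S_{\min},S_{\max})$.*

### 3.2 Distributed versus centralized estimation

We now compare $b_d$ with the centralized estimator of a network of $k$ sensors.

**Theorem 5** *Let $S>1$.*

*(a) For $0<k<S$,*

$$\sup_{M,\pi}\frac{\operatorname{tr}\Lambda_d}{m(k)}=\rho\Big(\frac{S_g}k,\frac Sk\Big).$$

*In particular, $\operatorname{tr}\Lambda_d\le3\,m(S_g/2)$ for every prior whenever $S_g\le S$. For $k=S$ the supremum is infinite unless $S_g=S$.*

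*(b) If $S/2<S_g\le S$, then for every prior*

$$\operatorname{tr}\Lambda_d\le\Big(1+\frac12\sqrt{\frac S{S_g}-1}\Big)\,m(k^*),\qquad k^*:=\frac{S_g}S\Big(\sqrt{S_g}-\sqrt{S-S_g}\Big)^2. \tag{6}$$

*The constant cannot be lowered, even if $m(k^*)$ is replaced by $\mathbb E\|b\|^2$.*

As $S_g\uparrow S$, the constant in (6) tends to $1$ and $k^*$ tends to $S$.

### 3.3 Numerical examples

For the network with $S=100$ considered in [1, Section 3.3], we have $S^*\approx59.2$ and the following values.

| $S_g$ | 1 | 2 | 10 | 50 | 80 | 99 | 100 | 101 |
|---|---|---|---|---|---|---|---|---|
| $\rho(S_g,100)$ | $\infty$ | 2.96 | 2.00 | 1.51 | 1.25 | 1.05 | 1 | $\infty$ |

For Gaussian priors, none of these guesses gives a ratio above $1$. If $S\in[1900,2100]$, the guess $1900$ has worst-case factor about $1.16$, while the guess $2100$ has no finite factor.

## 4 Nonparametric distributed function estimation

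Let $y_i=f(x_i)+\nu_i$, where $f$ has an arbitrary prior, the $\nu_i\sim\mathcal N(0,\sigma^2)$ are independent, and $f$, the locations and the noise are mutually independent. Let $f_d$ be the posterior mean obtained by raising the likelihood to the power $S_g/S$. If the prior is supported on the span of finitely many basis functions, computing $f_d$ requires only $S_g$ and the two network averages in [1, (37)].

Put $\|f\|_S^2:=\frac1S\sum_if(x_i)^2$. Let $\mathcal R(v)$ be the smallest mean square error in this norm that a centralized estimator can attain from the same locations when the noise variance is $v$.

**Corollary 6** *For every prior on $f$ and all $0<k<S_g\le S$,*

$$\mathbb E\|f_d-f\|_S^2\le\rho\Big(\frac{S_g}k,\frac Sk\Big)\,\mathcal R\Big(\frac{\sigma^2S}k\Big).$$

*In particular, $\mathbb E\|f_d-f\|_S^2\le3\,\mathcal R(2\sigma^2S/S_g)$.*

## 5 Conclusions

Under Gaussian noise and an arbitrary prior, overcounting and undercounting the sensors have different effects. Any overcount can cost an unbounded factor relative to local estimation. A guess between $2$ and $S$ costs at most the factor (5), which cannot be improved.

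The priors that approach this factor have high dimension and are not log-concave. We do not know the best factor in a fixed dimension, or whether the Gaussian guarantee for undercounting extends to log-concave priors. The exact value of $\rho$ when $S_g>1$ and $S_g+S_g^2/S<2$ also remains open.

## A Appendix

Throughout, set

$$\alpha:=S_g,\qquad\beta:=\frac{S_g}{\sqrt S},\qquad\tau:=\beta^2,\qquad c:=\alpha-\tau=S_g\Big(1-\frac{S_g}S\Big).$$

By (2), the estimator $b_d$ is the mean $\langle z\rangle$ of the probability measure proportional to

$$\exp\Big(-\frac\alpha2\|z-b\|^2+\beta\,\xi^T(z-b)\Big)\pi(dz). \tag{A.1}$$

The two expressions in (5) are $1+c/(\alpha-1)$ and $1+\sqrt c/(2\beta)$.

### A.1 Upper bounds

Until the last step of Lemma 8, assume that $\pi$ has bounded support. This justifies the differentiations and integrations by parts below.

Regard $\alpha$ and $\beta$ as free parameters, and let $\Phi(\alpha,\beta)$ be the expected logarithm of the total mass of (A.1). As an average of log-Laplace transforms, $\Phi$ is jointly convex. Put

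$$\mathcal E:=\mathbb E\|\langle z\rangle-b\|^2=\operatorname{tr}\Lambda_d,\qquad \mathcal V:=\mathbb E\big\langle\|z-\langle z\rangle\|^2\big\rangle .$$

Differentiation and Gaussian integration by parts give

$$\partial_\alpha\Phi=-\tfrac12(\mathcal E+\mathcal V),\qquad\partial_\beta\Phi=\mathbb E\,\xi^T\langle z-b\rangle=\beta\mathcal V. \tag{A.2}$$

At $(\alpha,\beta)=(t,\sqrt t)$, the normalized measure (A.1) is the true posterior for $t$ sensors, so $\mathcal E=\mathcal V=m(t)$. We thus recover the identity of [15],

$$\frac d{dt}\Phi(t,\sqrt t)=-\frac{m(t)}2. \tag{A.3}$$

**Lemma 7** *If $0<\tau\le\alpha$ and $0<2s\le\alpha+\tau$, then*

$$\Phi(s,\sqrt s)-\Phi(\alpha,\beta)\le\tfrac12(2\alpha-\tau-s)\,m(s).$$

**Proof.** Let $t:=\max\{\tau,2s-\tau\}$, so that $s\le t\le\alpha$. Let $W$ be a standard Brownian motion in $\mathbb R^M$ independent of $b$. Define

$$Y_r:=rb+W_r,\qquad \mu_r:=\mathbb E[b\mid Y_r],\qquad \mathcal F_r:=\sigma(b,\,W_{r'}:r'\le r).$$

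Since $Y_t$ is sufficient for $b$ given the path of $Y$ up to time $t$,

$$\mathbb E\|\mu_t-\mu_s\|^2=m(s)-m(t). \tag{A.4}$$

Let $p(z)\propto\exp(-\frac t2\|z-b\|^2+W_t^T(z-b))$ be the posterior density given $Y_t$, with respect to $\pi$. For $r\le t$ put

$$q_r(z):=\mathbb E[p(z)\mid\mathcal F_r],\qquad H(r):=\mathbb E\int q_r\log q_r\,d\pi .$$

*Step 1: a variational bound.* Represent $\beta\xi$ by $W_\tau$. The Gibbs variational inequality with trial density $q_\tau$ gives

$$\Phi(\alpha,\beta)\ge\mathbb E\int\Big(-\frac\alpha2\|z-b\|^2+W_\tau^T(z-b)\Big)q_\tau(z)\,\pi(dz)-H(\tau).$$

The expression in parentheses is $\mathcal F_\tau$-measurable, so $q_\tau$ may be replaced by $p$ in this integral. We have $\mathbb E\int\|z-b\|^2p\,d\pi=2m(t)$. The Jacobian $\nabla\mu_t$ with respect to $W_t$ is the posterior covariance, so integration by parts gives $\mathbb E\,W_\tau^T(\mu_t-b)=\tau m(t)$. Hence

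$$\Phi(\alpha,\beta)\ge-(\alpha-\tau)m(t)-H(\tau).$$

At $(t,\sqrt t)$, with trial density $p$, the same computation is an equality and gives $\Phi(t,\sqrt t)=-H(t)$. Therefore

$$\Phi(\alpha,\beta)\ge\Phi(t,\sqrt t)-(\alpha-\tau)m(t)+H(t)-H(\tau). \tag{A.5}$$

*Step 2: the entropy increment.* We claim that

$$H(t)-H(\tau)\ge(t-\tau)\big(m(t)-\tfrac12m(s)\big). \tag{A.6}$$

This is trivial if $t=\tau$. Otherwise, $s$ is the midpoint of $[\tau,t]$.

The gradient of $p(z)$ with respect to $W_t$ is $p(z)(z-\mu_t)$. The martingale $q_r(z)$ therefore satisfies

$$dq_r=v_r^TdW_r,\qquad v_r(z):=\mathbb E[p(z)(z-\mu_t)\mid\mathcal F_r].$$

The ratio $\|v_r\|/q_r$ is bounded by the diameter of the support. Itô's formula gives

$$H(t)-H(\tau)=\frac12\int_\tau^t\mathbb E\int\frac{\|v_r\|^2}{q_r}\,d\pi\,dr .$$

Set $\bar\mu_r:=\mathbb E[\mu_t\mid\mathcal F_r]$ and $h(r):=\mathbb E\|\mu_t-\bar\mu_r\|^2$. Since $\bar\mu_r$ is $\mathcal F_r$-measurable and $p$ has mean $\mu_t$,

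$$\mathbb E\int v_r^T(z-\bar\mu_r)\,d\pi=m(t),\qquad\mathbb E\int q_r\|z-\bar\mu_r\|^2d\pi=m(t)+h(r).$$

Apply $\|v\|^2/q\ge2v^Ta-q\|a\|^2$ with $a=z-\bar\mu_r$. This yields

$$H(t)-H(\tau)\ge\frac12\int_\tau^t\big(m(t)-h(r)\big)\,dr. \tag{A.7}$$

Next, $d\bar\mu_r=\mathbb E[\nabla\mu_t\mid\mathcal F_r]\,dW_r$, so by the Itô isometry

$$h(r)=\int_r^t\mathbb E\big\|\mathbb E[\nabla\mu_t\mid\mathcal F_{r'}]\big\|_F^2\,dr'.$$

The integrand is nondecreasing in $r'$ by Jensen's inequality. Hence $h$ is concave, and $\int_\tau^th\le(t-\tau)h(s)$. Finally, $\mu_s$ is $\mathcal F_s$-measurable, so (A.4) gives $h(s)\le m(s)-m(t)$. Substituting in (A.7) proves (A.6).

*Step 3: conclusion.* By (A.5) and (A.6),

$$\Phi(\alpha,\beta)\ge\Phi(t,\sqrt t)-(\alpha-t)m(t)-\tfrac12(t-\tau)m(s).$$

We have $\alpha\ge t$ and $m(t)\le m(s)$. By (A.3), we also have $\Phi(t,\sqrt t)\ge\Phi(s,\sqrt s)-\frac12(t-s)m(s)$. The result follows because

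$$\tfrac12(t-s)+(\alpha-t)+\tfrac12(t-\tau)=\tfrac12(2\alpha-\tau-s).\qquad\square$$

**Lemma 8** *Let $0<s<\alpha$ and $(\beta-\sqrt s)^2\le c$. Then, for every prior,*

$$\operatorname{tr}\Lambda_d\le\frac{2(\alpha-\beta\sqrt s)}{\alpha-s}\,m(s). \tag{A.8}$$

*If in addition $\alpha+\tau\ge2s$, then*

$$\operatorname{tr}\Lambda_d\le\Big(1+\frac c{\alpha-s}\Big)m(s). \tag{A.9}$$

**Proof.** Suppose first that the support is bounded. The convex function $\Phi$ lies above its tangent plane at $(\alpha,\beta)$. By (A.2),

$$\begin{aligned}2\big[\Phi(s,\sqrt s)-\Phi(\alpha,\beta)\big]&\ge(\alpha-s)(\mathcal E+\mathcal V)+2\beta(\sqrt s-\beta)\mathcal V\\&=(\alpha-s)\mathcal E+\big(c-(\beta-\sqrt s)^2\big)\mathcal V\\&\ge(\alpha-s)\mathcal E.\end{aligned}$$

The tangent plane at $(s,\sqrt s)$ bounds the left-hand side by $2(\alpha-\beta\sqrt s)m(s)$, which gives (A.8). Under the additional hypothesis, Lemma 7 bounds it by $(\alpha-s+c)m(s)$, which gives (A.9).

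For a general prior, let $\pi_R$ be $\pi$ conditioned on the ball $B_R$ of radius $R$. Denote the corresponding errors by $\mathcal E_R$ and $m_R$. As $R\to\infty$, the estimator (3) for $\pi_R$ converges pointwise to that for $\pi$, by dominated convergence. Fatou's lemma gives $\mathcal E\le\liminf_R\pi(B_R)\mathcal E_R$. Using the Bayes estimator of $\pi$ under $\pi_R$ gives $\pi(B_R)m_R(s)\le m(s)$. Both inequalities therefore pass to the limit. $\square$

### A.2 Lower bounds

Fix $N>0$ and points $a_1,\dots,a_J\in\mathbb R^K$ with masses $q_j>0$, and let $p:=1-\sum_jq_j>0$. Let $\pi_n$ be the prior on $\mathbb R^K\times\mathbb R^n$ that gives mass $q_j$ to $(a_j,0)$ and mass $p/n$ to each point $(0,\sqrt N e_i)$. We call the latter $n$ points the *cloud*. With $\zeta\sim\mathcal N(0,I_K)$, define

$$w_j:=q_j\,e^{-\alpha\|a_j\|^2/2+\beta\zeta^Ta_j},\qquad\omega_j:=\frac{w_j}{p\,e^{-cN/2}+\sum_lw_l}.$$

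**Lemma 9** *As $n\to\infty$, the lower limits of the mean square errors of $b_d$ in the first $K$ and in the last $n$ coordinates are at least $p\,\mathbb E\|\sum_j\omega_ja_j\|^2$ and $pN$, respectively.*

**Proof.** With probability $p$ the parameter lies in the cloud. By symmetry we may then take $b=(0,\sqrt Ne_1)$. Write $\xi=(\zeta,\xi_1,\dots,\xi_n)$, using one infinite Gaussian sequence for all $n$.

Up to a common factor, the weight of $z$ in (A.1) is $\pi_n(\{z\})\exp(-\alpha\|z\|^2/2+(\alpha b+\beta\xi)^Tz)$. The point $(a_j,0)$ has weight $w_j$. The cloud has total weight

$$\frac pn\,e^{-\alpha N/2}\Big(e^{\alpha N+\beta\sqrt N\xi_1}+\sum_{i=2}^ne^{\beta\sqrt N\xi_i}\Big),$$

which converges almost surely to $p\,e^{-cN/2}$ by the law of large numbers. The weight of the true point tends to zero. Hence the first block of $b_d$ tends to $\sum_j\omega_ja_j$, and its coordinate along $e_1$ tends to $0$. Fatou's lemma completes the proof. $\square$

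**Lemma 10** *Let $S_g<S$, so that $c>0$.*

*(a) If $d>0$ and $(\alpha-1)d<c$, then $\rho(S_g,S)\ge1+d$. Moreover, the ratio of the first diagonal entries of $\Lambda_d$ and $\Lambda_\ell$ is unbounded over priors.*

*(b) If $S_g>S/2$, then $\sup_{M,\pi}\operatorname{tr}\Lambda_d/\mathbb E\|b\|^2\ge1+\sqrt c/(2\beta)$.*

**Proof.** In both parts we first let $n\to\infty$ and then $N\to\infty$.

(a) Choose $L$ with $(\alpha d-c)/2<L<d/2$. Then choose $\eta\in(0,\sqrt d)$ with $L<(\sqrt d-\eta)^2/2$. Take $K=J=1$, $a_1=\sqrt{dN}$ and $q_1/p=e^{LN}$. Then

$$\frac{w_1}{p\,e^{-cN/2}}=\exp\Big(N\Big(L+\frac c2-\frac{\alpha d}2\Big)+\beta\sqrt{dN}\,\zeta\Big)\longrightarrow\infty,$$

so $\omega_1\to1$. By Lemma 9, the error of $b_d$ is at least $pN(d-o(1))$ in the first coordinate and at least $pN(1+d-o(1))$ in total.

Consider the local rule that returns $(a_1,0)$ when the first coordinate of $y_1$ exceeds $\eta\sqrt N$, and returns $0$ otherwise. For every $n$, its error in the last $n$ coordinates is $pN$. Its error in the first coordinate is at most

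$$dN\Big(p\,e^{-\eta^2N/2}+q_1e^{-(\sqrt d-\eta)^2N/2}\Big)=o(pN).$$

The estimator $b_\ell$ does at least as well in each coordinate. This proves both claims.

(b) The assumption is equivalent to $\gamma:=\beta-\sqrt c>0$. Fix $v\in(0,1/2)$ and take

$$K=J=\lceil e^{\gamma^2vN/2}\rceil,\qquad a_j=\sqrt{vN}\,e_j,\qquad q_j=\frac1{NJ}.$$

Then $p=1-1/N$ and $\mathbb E\|b\|^2\le N+v$.

The maximum of the $J$ standard Gaussian variables $\zeta_j$ is $(\gamma\sqrt v+o_P(1))\sqrt N$. Keeping only the largest weight, we obtain

$$\frac1N\log\sum_jw_j\ge-\frac v2\big(\gamma^2+\alpha-2\beta\gamma\big)+o_P(1)=-vc+o_P(1).$$

Since $vc<c/2$, it follows that $\sum_j\omega_j\to1$ in probability.

Let $\tilde\omega_j:=w_j/\sum_lw_l$, which is proportional to $e^{\beta\sqrt{vN}\zeta_j}$. Gaussian integration by parts gives

$$\beta\sqrt{vN}\Big(1-\mathbb E\sum_j\tilde\omega_j^2\Big)=\mathbb E\sum_j\zeta_j\tilde\omega_j\le\mathbb E\max_j\zeta_j\le\sqrt{2\log J}.$$

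Consequently $\mathbb E\sum_j\omega_j^2\ge1-\gamma/\beta-o(1)=\sqrt c/\beta-o(1)$. The $a_j$ are orthogonal, so Lemma 9 bounds the error of $b_d$ below by $N(1+v\sqrt c/\beta-o(1))$. Let $v\uparrow1/2$. $\square$

### A.3 Proofs of the main results

**Proof of Theorem 1:** (a) If $S_g\le1$, then Lemma 10(a) applies to every $d>0$, so $\rho=+\infty$.

If $S_g>S$, let $b\in\{0,a\}$ with prior odds $e^{-\alpha a^2/2}$ in favor of $a>0$. The odds of $a$ in (3) are $e^{\alpha a(\bar y-a)}$, so $b_d\ge a/2$ whenever $\bar y\ge a$. Since $\mathbb P[b=0]\ge1/2$,

$$\Lambda_d\ge\frac{a^2}8\,\mathbb P[\xi\ge a\sqrt S\,]=e^{-(S+o(1))a^2/2}\qquad(a\to\infty).$$

On the other hand, $\Lambda_\ell\le\mathbb E\,b^2\le a^2e^{-\alpha a^2/2}$. The ratio diverges because $\alpha>S$.

(b) For $S_g>S$, use the scalar example above. For $S_g<S$, use Lemma 10(a) with a sufficiently small $d$. For $S_g=S$, we have $b_d=b_c$, the conditional mean given all the data, so $\Lambda_d\le\Lambda_\ell$. $\square$

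**Proof of Theorem 2:** Observe that

$$S\big((\beta-1)^2-c\big)=2S_g^2-(S+2\sqrt S)S_g+S .$$

This quadratic in $S_g$ is negative at $1$, $\sqrt S$ and $S/2$, and positive at $S$. Its larger root is $S^*$. Thus $(\beta-1)^2\le c$ for $1<S_g\le S^*$, while $\beta-\sqrt c>1$ for $S^*<S_g\le S$. At $S^*$ we have $\beta-\sqrt c=1$, hence $\alpha-1=2\beta\sqrt c$, and the two expressions in (5) agree.

*Case $1<S_g\le S^*$.* Lemma 10(a) gives $\rho\ge1+c/(\alpha-1)=F$. If $\alpha+\tau\ge2$, then (A.9) with $s=1$ gives the reverse inequality.

If $\alpha+\tau<2$, then $\beta<1$, and (A.8) with $s=1$ gives

$$\rho\le\frac{2(\alpha-\beta)}{\alpha-1}=F+\frac{(1-\beta)^2}{\alpha-1}.$$

This is at most $2F$, because $(1-\beta)^2\le1-\beta^2\le c$.

*Case $S^*<S_g<S$.* Here $\beta>1$, so $\alpha+\tau>2$. Take $s:=(\beta-\sqrt c)^2$. Then

$$1<s\le\tau,\qquad(\beta-\sqrt s)^2=c,\qquad\alpha-s=2\beta\sqrt c .$$

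By (A.9),

$$\operatorname{tr}\Lambda_d\le\Big(1+\frac{\sqrt c}{2\beta}\Big)m(s)\le F\,m(1). \tag{A.10}$$

Since $m(1)\le\mathbb E\|b\|^2$, Lemma 10(b) gives $\rho\ge F$.

*Case $S_g=S$.* We have $\rho\le1$ because $m(S)\le m(1)$. For the cloud alone ($p=1$), Lemma 9 gives $\liminf_n\operatorname{tr}\Lambda_d\ge N=\mathbb E\|b\|^2\ge m(1)$. Hence $\rho=1$. $\square$

**Proof of Proposition 3:** Take $\pi=(1-\varepsilon)\delta_0+\varepsilon\,\mathcal N(0,\lambda I_M)$, with $\varepsilon$ small and $M\to\infty$.

Consider the local rule that returns $\lambda y_1/(1+\lambda)$ if $\|y_1\|^2>(1+\lambda/2)M$, and $0$ otherwise. It identifies the mixture component with probability tending to one, and its squared error divided by $M$ is uniformly integrable. Therefore

$$\operatorname{tr}\Lambda_\ell\le\frac{\varepsilon\lambda M}{1+\lambda}\,(1+o(1)).$$

The average $\bar y$ has the same law $Q=\mathcal N(0,I/S_{\min})$ in two situations: when $b=0$ and $S=S_{\min}$, and when $b$ comes from the Gaussian component and $S=S_{\max}$. Put $A^2:=\mathbb E_Q\|\delta\|^2/M$.

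If $A\ge\varepsilon^{1/4}$, the risk at $S_{\min}$ is at least $(1-\varepsilon)\sqrt\varepsilon\,M$. Otherwise, by the triangle inequality in $L^2$, the risk at $S_{\max}$ is at least $\varepsilon M(\sqrt\lambda-\varepsilon^{1/4})^2$. In both cases the ratio to $\operatorname{tr}\Lambda_\ell$ exceeds $1+\lambda-\eta$ when $\varepsilon$ is small enough and $M$ is large enough. $\square$

**Proof of Corollary 4:** By Theorem 1, guesses outside $(1,S_{\min}]$ give an infinite supremum. The function $F$ is continuous, and each of its branches is strictly decreasing in $S_g$ and increasing in $S$. For $1<S_g<S_{\min}$, Theorem 2 therefore gives

$$\rho(S_g,S_{\max})\ge F(S_g,S_{\max})>F(S_{\min},S_{\max})=\sup_S\rho(S_{\min},S).\qquad\square$$

**Proof of Theorem 5:** (a) Multiplying $b$ and $\bar y$ by $\sqrt k$ replaces $(S_g,S,k)$ by $(S_g/k,S/k,1)$ and multiplies both errors by $k$. This proves the identity. For $k=S_g/2$, Theorem 2 gives $\rho(2,2S/S_g)<3$.

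For the last claim, note that $m(S)\le m(k)$ for every $k<S$. Take $k=S_g$ if $S_g<S$, take $k=1$ if $S_g>S$, and apply Theorem 1(a).

(b) We have $k^*=(\beta-\sqrt c)^2$. For $S_g<S$, the first inequality in (A.10) uses only $\beta>\sqrt c$, that is, $S_g>S/2$. This proves (6), and Lemma 10(b) proves sharpness. For $S_g=S$, (6) is an equality, and sharpness follows from the cloud alone, as in the proof of Theorem 2. $\square$

**Proof of Corollary 6:** Condition on the locations and set

$$b:=\frac{(f(x_1),\dots,f(x_S))^T}{\sigma\sqrt S},\qquad\bar y:=\frac{(y_1,\dots,y_S)^T}{\sigma\sqrt S}.$$

Then $\bar y=b+\xi/\sqrt S$, and the likelihood raised to the power $S_g/S$ is proportional to $e^{-S_g\|\bar y-b\|^2/2}$. Moreover, $\|f_d-f\|_S^2=\sigma^2\|b_d-b\|^2$, and $\sigma^2m(k)$ is the optimal conditional risk at noise variance $\sigma^2S/k$. Apply Theorem 5(a) and average over the locations. $\square$

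## References

[1] D. Varagnolo, G. Pillonetto, and L. Schenato, "Distributed parametric and nonparametric regression with on-line performance bounds computation," *Automatica*, vol. 48, 2012.

[2] D. Varagnolo, G. Pillonetto, and L. Schenato, "Distributed consensus-based Bayesian estimation: sufficient conditions for performance characterization," *American Control Conference*, 2010.

[3] G. Pillonetto, L. Schenato, and D. Varagnolo, "Distributed multi-agent Gaussian regression via finite-dimensional approximations," *IEEE Trans. on Pattern Analysis and Machine Intelligence*, vol. 41, 2019.

[4] P. Wu, T. Imbiriba, V. Elvira, and P. Closas, "Bayesian data fusion with shared priors," arXiv:2212.07311.

[5] B. Wu and C. A. Uribe, "Frequentist guarantees of distributed (non)-Bayesian inference," *Journal of Machine Learning Research*, vol. 26, 2025.

[6] T. Zhang, "From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation," *Annals of Statistics*, vol. 34, 2006.

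[7] A. Bhattacharya, D. Pati, and Y. Yang, "Bayesian fractional posteriors," *Annals of Statistics*, vol. 47, 2019.

[8] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. on Information Theory*, vol. 52, 2006.

[9] A. Dalalyan and A. Tsybakov, "Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity," *Machine Learning*, vol. 72, 2008.

[10] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, "Local risk bounds for statistical aggregation," *Conference on Learning Theory*, 2023.

[11] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. on Information Theory*, vol. 56, 2010.

[12] J. Chen, "On the robustness of posterior means," arXiv:2303.08653.

[13] F. Pourkamali and N. Macris, "Mismatched estimation of rank-one symmetric matrices under Gaussian noise," arXiv:2107.08927.

[14] J. Barbier, T. Hou, M. Mondelli, and M. Sáenz, "The price of ignorance: how much does it cost to forget noise structure in low-rank matrix estimation?" arXiv:2205.10009.

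[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. on Information Theory*, vol. 51, 2005.

[16] M. Capitaine, E. P. Hsu, and M. Ledoux, "Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces," *Electronic Communications in Probability*, vol. 2, 1997.

[17] B. Derrida, "Random-energy model: an exactly solvable model of disordered systems," *Physical Review B*, vol. 24, 1981.
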